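# A depth barrier for nonlinear filter estimation with noisy data

Claude

*Autonomous unpublished manuscript*

## Abstract

Error whitening removes the bias that input noise causes in linear adaptive filters. We determine how well any method can do the same for a tapped delay line followed by a tanh network of fixed size with bounded weights. The input is bounded and persistently exciting, with unknown law. The input noise is white and Gaussian, with known variance. Given the input, the output noise samples are independent, with zero mean and bounded variance. With one hidden layer, the minimax squared error from $n$ samples has order $1/n$. With $h\ge2$ hidden layers, it is
$$n^{-\Theta(\log^{(h+1)}n/\log\log n)},$$
where $\log^{(j)}$ is the $j$-fold logarithm. Thus two hidden layers exclude every polynomial rate, and each further layer makes the rate slower. The lower bound holds at almost every network, also for colored Markov inputs, and when the output bias is the only unknown network parameter. It persists when any prescribed finite number of conditional moments of the output noise are exactly Gaussian. It does not cover output noise that is fully independent of the signal.

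*Keywords:* Error whitening; Errors in variables; Time-delay neural networks; System identification; Minimax rates

## 1. Introduction

Noise at the input of an adaptive filter biases the minimizer of the mean squared error, and additional data do not remove the bias. For linear filters, Rao, Erdogmus, Rao, and Principe (2003) address this with the error whitening criterion (EWC), which drives a lagged autocorrelation of the error to zero. They close by naming nonlinear system identification as a next goal. Nonlinear bias compensation is still being pursued (Peng, Zhao, & Hu, 2026). Behind this work is a question that does not depend on the choice of algorithm: can a nonlinear filter with finitely many weights be learned from noisy data at anything like the usual rate?

Statistics gives partial answers. For nonparametric regression with Gaussian input noise, the optimal rate is logarithmic (Fan & Truong, 1993). For parametric regression, the closest work is that of Taupin (2001) and Butucea and Taupin (2008), who treat a scalar regressor with independent output noise. They obtain squared error $O(1/n)$ for special functions, including polynomials and exponentials. For functions known only to be analytic in a strip, the bounds have the form $\exp(-c\sqrt{\log n})$. Butucea and Taupin ask whether the parametric rate is always attainable. Related negative results concern the parametric rate in semiparametric mixtures (Ishwaran, 1999) and polynomial rates for nonanalytic transformations of a latent regressor (Chen, Gu, & Kwon, 2025). These results do not determine the rate for a neural filter, which is analytic and has finitely many parameters.

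We determine that rate, up to constants in the exponent, for tanh networks of every fixed depth $h$. We assume bounded weights, a bounded and persistently exciting input, and white Gaussian input noise of known variance. The output noise is conditionally independent and centered, with bounded variance, but its law may depend on the signal. The number of samples needed for root mean square accuracy $\varepsilon$ is then
$$\Theta(\varepsilon^{-2})\quad(h=1),\qquad (1/\varepsilon)^{\Theta\left(\log\log(1/\varepsilon)\,/\,\log^{(h+1)}(1/\varepsilon)\right)}\quad(h\ge2).$$
The lower bound applies to all estimators, and therefore to every extension of error whitening to more lags or higher moments.

Several tools have earlier sources. Hermite correction of Gaussian noise is classical (Stefanski, 1989), and our estimator is related to the denoised method of moments (Wu & Yang, 2020). Moment matching is a standard route to lower bounds (Cai & Low, 2011). Fefferman (1994) used the complex poles of tanh networks to identify their weights. The propagation of fast approximation outside sets of small capacity goes back to Gonchar (1972). The main work here is a quantitative algebraic independence theorem for an input sample and all the outputs it affects. We combine it with a moment matching construction for overlapping windows.

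Section 2 gives the model and the criterion. Section 3 proves the upper bounds. Section 4 proves the independence theorem, and Section 5 applies it to system identification. Section 6 concludes.

## 2. Corrected moment criterion

Let $\mathbf x_k=(x_k,\dots,x_{k-M+1})$. We observe
$$\hat x_k=x_k+v_k\quad(2-M\le k\le n),\qquad \hat d_k=f(\mathbf x_k)+u_k\quad(1\le k\le n).\tag{1}$$
The filter $f$ belongs to the class $\mathcal N_h$ of fully connected networks with $h$ hidden layers of $N$ tanh units each and an affine output. All weights and biases lie in $[-W,W]$. Fix $M,N\ge1$, $W,\sigma,\sigma_u>0$ and $0<p_0<1/2$. We make two assumptions.

**A1.** Each $x_k$ lies in $[-1,1]$, and its conditional density given the earlier inputs is at least $p_0$ on that interval. The input may be colored and need not be stationary.

**A2.** The $v_k$ are independent $N(0,\sigma^2)$ variables, independent of $(x,u)$. Given the whole input, the $u_k$ are independent, with mean zero and variance at most $\sigma_u^2$.

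Both noises are therefore serially uncorrelated, and uncorrelated with the clean data and with each other. With $\|\cdot\|$ denoting the norm of $L^2([-1,1]^M)$, define
$$\mathcal R_n(h)=\inf_{\hat f}\ \sup\ E\|\hat f-f\|^2,\qquad r_h(n)=\frac{\log^{(h+1)}n}{\log\log n}.\tag{2}$$
The supremum is over $f\in\mathcal N_h$ and all laws satisfying A1 and A2. Constants $c,C>0$ may change from line to line. They never depend on $n$ or on the degree $K$ used below.

Whitening the error does not by itself identify a nonlinear filter. If $f(x)=x^3$, the wrong model $g(x)=x^3-3\sigma^2x$ satisfies $E[g(\hat x_k)\mid x_k]=f(x_k)$. Its errors are therefore uncorrelated at every nonzero lag. The same calculation, however, gives unbiased estimates of clean moments.

For a multi-index $\alpha$, put $H_\alpha(\mathbf z)=E(\mathbf z+i\sigma\boldsymbol\xi)^\alpha$, where $\boldsymbol\xi$ is standard Gaussian. These Hermite polynomials satisfy
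$$E[H_\alpha(\hat{\mathbf x}_k)\mid x]=\mathbf x_k^\alpha,\qquad E[H_\alpha(\hat{\mathbf x}_k)^2\mid x]\le C^{|\alpha|}\alpha!.\tag{3}$$
Form the averages
$$\hat a_\alpha=\frac1n\sum_{k=1}^n H_\alpha(\hat{\mathbf x}_k),\qquad \hat b_\alpha=\frac1n\sum_{k=1}^n\hat d_kH_\alpha(\hat{\mathbf x}_k).$$
For $g\in\mathcal N_h$ and a probability measure $\nu$ on the cube, define
$$J_n(g,\nu)=\sum_{|\alpha|\le\log n}(\alpha!)^{-3/4}\left(\Big|\hat a_\alpha-\int\mathbf x^\alpha d\nu\Big|+\Big|\hat b_\alpha-\int\mathbf x^\alpha g\,d\nu\Big|\right).\tag{4}$$
Let $(\hat f,\hat\nu)$ be a measurable minimizer, which exists by compactness and continuity. The data enter through only $O((\log n)^M)$ running averages. We make no claim about the cost of the minimization.

## 3. Convergence analysis

The criterion controls expressions $Qf-P$ with $P,Q$ polynomials. We first construct small expressions of this form. Throughout, write $\tau=\log^{(h)}K$.

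**Lemma 1.** *For all large $K$ and every $f\in\mathcal N_h$, there are real polynomials $P,Q$ of degree at most $K$ such that, on the cube,*
$$1\le Q\le e^{CK},\qquad |Qf-P|\le e^{-K\tau/3}.\tag{5}$$

**Proof.** Set $L=K\tau/3$, $K_0=1$ and $K_i=\lceil2L/\log^{(i)}L\rceil$ for $1\le i\le h$. Then $K_h\le K$, each $K_i$ is $o(L)$, and
$$K_i\log(K_i/K_{i-1})=(2+o(1))L.$$

We work backward from the output. As a function of the last hidden layer, the output is affine, so it has an exact representation of degree $K_0$ with $Q=1$.

Suppose $P,Q$ have degree at most $K_{i-1}$ and represent the output as a function of the units of some layer. Suppose that $1\le Q\le e^{CK_{i-1}}$ on the cube of that layer, and that the error there is at most one. Their coefficients are then at most $e^{CK_{i-1}}$.

Substitute $\tanh\ell_l(\mathbf z)$ for these units, where $\mathbf z$ denotes the preceding layer and the $\ell_l$ are affine. Multiply both polynomials by $\prod_l(\cosh\ell_l)^{K_{i-1}}$. The results are entire and bounded by $\exp(CK_{i-1}(1+|\mathbf z|))$. On the real cube, the new denominator is at least one, and the error has grown by a factor $e^{o(L)}$.

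Truncate both Taylor series at degree $K_i$. Cauchy's estimate at radius $K_i/K_{i-1}$ bounds the remainders on the cube by
$$e^{CK_i}(K_{i-1}/K_i)^{K_i}=e^{-(2+o(1))L}.$$
Doubling both polynomials restores $Q\ge1$. After $h$ steps the variables are the inputs, and the total error is at most $e^{-L}$. □

**Theorem 1.** *Uniformly over $f\in\mathcal N_h$ and the laws satisfying A1 and A2, the minimizer of (4) satisfies, for large $n$,*
$$E\|\hat f-f\|^2\le\begin{cases}C/n,&h=1,\\ n^{-c\,r_h(n)},&h\ge2.\end{cases}$$

**Proof.** Let $\mu$ be the average, over $1\le k\le n$, of the conditional laws of $\mathbf x_k$ given $(x_j)_{j\le k-M}$. By A1, this random measure has density at least $p_0^M$.

Split each moment error in $J_n(f,\mu)$ into the fluctuation of the noise given the input and the fluctuation of the input about its conditional mean. Each part is an average of centered terms that are uncorrelated at lags of at least $M$. By (3), its root mean square is at most $C^{|\alpha|+1}\sqrt{\alpha!/n}$. Minkowski's inequality gives $EJ_n(f,\mu)^2\le C/n$.

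Now put
$$\Delta=\sum_{\alpha}(\alpha!)^{-3/4}\left(\Big|\int\mathbf x^\alpha(d\mu-d\hat\nu)\Big|+\Big|\int\mathbf x^\alpha(f\,d\mu-\hat f\,d\hat\nu)\Big|\right).$$
The terms with $|\alpha|>\log n$ sum to $o(1/n)$. By minimality, the others sum to at most $2J_n(f,\mu)$. Hence $E\Delta^2\le C/n$.

For a power series $A=\sum A_\alpha\mathbf x^\alpha$, let $\|A\|_*=\sup_\alpha|A_\alpha|(\alpha!)^{3/4}$. Then
$$\Big|\int(Af-B)\,d\mu-\int(A\hat f-B)\,d\hat\nu\Big|\le\Delta\max(\|A\|_*,\|B\|_*).\tag{6}$$

*One hidden layer.* Clear the hyperbolic cosines to write $\hat f=P/Q$ and $f=P_0/Q_0$, with $1\le Q,Q_0\le C$ on the cube. Set
$$\phi=P_0Q-PQ_0=QQ_0(f-\hat f).$$
The functions $\phi Q$ and $\phi P$ are exponential sums with a bounded number of terms and bounded exponents.

Every such sum $A$ satisfies $\|A\|_*\le C\|A\|$. Indeed, in each variable it solves a monic linear differential equation of a fixed order $q$, with bounded constant coefficients. Thus $|\partial^\alpha A(0)|$ is at most $C^{|\alpha|+1}$ times the largest derivative at zero having order less than $q$ in each variable. That largest derivative is at most $C\|A\|$, by compactness of the coefficients and the normalized initial data.

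Apply (6) with $A=\phi Q$ and $B=\phi P$. The integral against $\hat\nu$ vanishes, so
$$p_0^M\|f-\hat f\|^2\le\int Q^2Q_0(f-\hat f)^2d\mu\le C\Delta\|f-\hat f\|.$$
This proves the first bound.

*Two or more hidden layers.* Take $K=\lfloor\log n/(9\log\log n)\rfloor$. Let $(P,Q)$ and $(P_0,Q_0)$ be given by Lemma 1 for $\hat f$ and $f$, and again set $\phi=P_0Q-PQ_0$. The polynomials $\phi Q$ and $\phi P$ have degree at most $3K$ and coefficients $e^{O(K)}$. Their $*$-norms are therefore at most $n^{1/4+o(1)}$.

Up to errors $e^{O(K)-K\tau/3}$ on the cube, $\phi(Q\hat f-P)$ vanishes and $\phi(Qf-P)$ equals $Q^2Q_0(f-\hat f)^2$. Eq. (6) gives
$$E\|f-\hat f\|^2\le n^{-1/4+o(1)}+e^{O(K)-K\tau/3}.$$
Finally, $\tau\to\infty$ and $K\tau\asymp r_h(n)\log n=o(\log n)$. □

## 4. Relations among lagged outputs

An input sample affects $M$ outputs. An estimator could try to improve on Theorem 1 by using powers and products of these outputs, as EWC uses products of lagged errors. We show that polynomial expressions of fixed degree in these outputs cannot be much smaller than those of Lemma 1.

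Call a network *generic* if its weights, excluding biases, are algebraically independent over $\mathbb Q$. Almost every network is generic. Fix a generic $f$ with $h\ge2$.

Regard one input $x_k=z$ as variable, and fix the others in $[-1,1]$. Let $f_t(z)$ be the clean output at time $k+t-1$, for $1\le t\le M$. These $M$ copies of $f$ form a network in the single variable $z$, with $MN$ units per layer. The other inputs affect only its first-layer biases, which range over a compact set.

Write each unit as $s_l=\tanh g_l$, and call $g_l$ its preactivation. The defining compositions are holomorphic outside a closed countable subset of $\mathbb C$. The identities
$$s_l'=(1-s_l^2)g_l'\tag{7}$$
form an autonomous polynomial differential system for the units of any initial set of layers.

Choose a small closed disc $D$ centered at zero such that $4D$ lies in the unit disc and all units and preactivations are holomorphic and bounded near $4D$, uniformly in the biases. Write $\|w\|_D=\max_D|w|$.

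The first lemma will prevent nearby poles from cancelling.

**Lemma 2.** *Let $1\le j<h$, and let $\gamma$ be a nontrivial integer combination of the preactivations of layer $j+1$. Write $\gamma=a_0+\sum_l a_ls_l$ in terms of layer $j$. Then $\Omega=\{l\ge1:a_l\ne0\}$ is nonempty. For every choice of biases, no $g_l'$ vanishes identically, and*
$$R_S=\sum_{l\in S}\frac{a_l}{g_l'}\not\equiv0\qquad(\emptyset\ne S\subseteq\Omega).\tag{8}$$

**Proof.** Genericity gives $\Omega\neq\emptyset$. Let $\mathbb F_j$ be the field generated over $\mathbb C$ by the units of layers $1,\dots,j$, with $\mathbb F_0=\mathbb C$. It is closed under differentiation. We show inductively that the functions
$$E_l=e^{2g_l}=\frac{1+s_l}{1-s_l}$$
of layer $j$ are algebraically independent over $\mathbb F_{j-1}$. The reduction is classical (Kolchin, 1968).

If they are dependent, take a shortest relation $\sum_\beta c_\beta E^\beta=0$, with integer exponents and one term normalized to $1$. Differentiation gives a shorter relation, so every term is constant. Hence $U=e^{2\beta\cdot g}\in\mathbb F_{j-1}$ for some $\beta\ne0$.

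For $j=1$, this contradicts the rational independence of the first-layer weights. For $j>1$, it gives $U'/U=\sum_i b_is_i'$, where the sum is over layer $j-1$ and $b\ne0$. View both sides as rational functions of the independent variables $E_i$ of that layer. Since
$$s_i'=\frac{4E_ig_i'}{(1+E_i)^2},$$
the right side has a double pole. Differentiation preserves the polynomial ring in these variables over $\mathbb F_{j-2}$, so $U'/U$ has only simple poles. This proves independence. In particular, no $g_l$ is constant.

By (7), the derivatives of the units in one layer are algebraically independent over $\mathbb C$. For $j\ge2$, the $g_l'$ are pairwise nonproportional linear forms in such derivatives. Their reciprocals have distinct poles, which proves (8). For $j=1$, the $g_l'$ are distinct first-layer weights, whereas the $a_l$ involve only second-layer weights. Genericity again gives (8). □

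We next need a way to carry estimates from $D$ into the complex plane. Consider a sequence $K\to\infty$ and numbers $T=T_K\to\infty$. All functions below may depend on $K$.

A *cutoff* is a sequence of compactly supported Lipschitz functions $\psi:\mathbb C\to[0,1]$ such that
$$\int|\nabla\psi|^2=O(1/T),\qquad \operatorname{area}\{z\in D:\psi(z)=1\}\ge c>0.\tag{9}$$
Integrals over the plane are with respect to area. To *shrink* $\psi$ is to replace it by a pointwise smaller cutoff, possibly with different constants.

**Lemma 3.** *Let $\psi$ be a cutoff, let $\Lambda\ge1$, and let $w$ be holomorphic near $X=\operatorname{supp}\psi\cup4D$.*

*(a) If $|w|\le e^\Lambda$ on $X$ and $\|w\|_D\ge e^{-\Lambda}$, we can shrink $\psi$ so that $|w|\ge e^{-O(\Lambda)}$ on its support and $\int\psi^2|w'/w|^2=O(\Lambda^2)$.*

*(b) If $|w|\le e^\Lambda$ on $X$ and $\|w\|_D\le e^{-L}$, where $L/\Lambda\to\infty$, we can shrink $\psi$ so that $|w|\le e^{-L/4}$ on its support.*

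*(c) If $\Lambda\ge T$, $\|w\|_D=O(1)$ and $\int\psi^2|w'|^2=O(\Lambda^2)$, we can shrink $\psi$ so that $|w|\le2\Lambda^2$ on its support.*

**Proof.** Let $\chi(t)=\min(1,\max(0,1-t))$. In (a) and (b), the function $U=\Lambda+1-\log|w|$ is positive and superharmonic. Testing against $\psi^2/U$ and using Cauchy–Schwarz gives the logarithmic estimate of Moser (1961),
$$\int_{\{w\ne0\}}\psi^2|\nabla\log U|^2\le4\int|\nabla\psi|^2.\tag{10}$$
To justify the calculation at zeros, first replace $\log|w|$ by $\frac12\log(|w|^2+\delta)$, and then apply Fatou's lemma.

In (a), the mean value inequality at a maximizer of $|w|$ on $D$ gives $\int_DU=O(\Lambda)$. Multiply $\psi$ by $\chi(\log(U/(C\Lambda)))$. For large $C$, Markov's inequality preserves the area condition in (9), and (10) preserves the energy condition. On the new support $U=O(\Lambda)$. Since $|w'/w|=U|\nabla\log U|$, both conclusions follow.

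In (b), multiply by $\chi(\log(L/U))$. This factor equals one on $D$, its energy cost is controlled by (10), and $U\ge L/e$ on its support.

In (c), multiply by $\chi(|w|/\Lambda^2-1)$. This factor equals one on $D$ for large $K$, and its energy cost is $O(\Lambda^{-2})$. □

Write $A\in\mathcal P$ if $A$ is a polynomial in $z$ and the units of layers $1,\dots,h-1$, with degree $O(K)$ in $z$, degree $O(1)$ in the units, and coefficients at most $e^{O(K)}$. This class is closed under sums, products and differentiation.

**Lemma 4.** *Let $A,B\in\mathcal P$ satisfy $\|A\|_D,\|B\|_D\ge e^{-O(K\tau)}$. Let $\gamma$ be a fixed nontrivial integer combination of the preactivations of layer $h$. Then, uniformly in the biases,*
$$\|A'B-AB'+\gamma'AB\|_D\ge e^{-O(K\tau)}.\tag{11}$$

**Proof.** Denote the function in (11) by $F$. If the conclusion fails, there is a sequence on which $\|F\|_D\le e^{-L}$ and $L/(K\tau)\to\infty$. Pass to a subsequence on which the biases converge. Choose $T$ so that
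$$T/\tau\to\infty,\qquad T\le\tau^2,\qquad L/(KT)\to\infty.$$
Define $\Lambda_0=e^\tau$ and $\Lambda_{j+1}=e^{\Lambda_j}$. Thus $\Lambda_{h-1}=K$ and $\Lambda_h=e^K$. We will construct a cutoff whose support is too small for (9) to hold.

*Step 1: initial bounds.* Start with $\psi=\chi(\log|z|/T)$. Its energy is $2\pi/T$, and it is supported in $|z|\le e^T$. Apply Lemma 3(a) to $\cosh g_l$, one layer at a time. If the preactivations are $O(\Lambda)$ on the support, the corresponding units are holomorphic near the new support and at most $e^{O(\Lambda)}$ on it.

The units of layer $j<h$ are consequently bounded by the $(j+1)$-fold exponential of $T+O(1)$. Since $T+O(1)\le e^\tau$,
$$|s_l|\le\Lambda_{j+1}\quad\text{on }\operatorname{supp}\psi\text{, for every unit of layer }j<h.\tag{12}$$

*Step 2: the last layer.* By (12), the functions $A,B,F$ are at most $e^{O(KT)}$ on the support. Apply Lemma 3(a) to $A$ and $B$, and Lemma 3(b) to $F$. Then $|F/(AB)|\le e^{-L/8}$ on the support, whose area is at most $\pi e^{2T}$. The identity
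$$\gamma'=\frac{B'}B-\frac{A'}A+\frac F{AB}$$
gives $\int\psi^2|\gamma'|^2=O((KT)^2)$. By Lemma 3(c), we may assume that $|\gamma|\le\Lambda_{h-1}^{O(1)}$ on the support.

*Step 3: from a combination to its units.* Suppose, for some $1\le j<h$, that a fixed nontrivial integer combination $\gamma$ of the preactivations of layer $j+1$ is at most $\Lambda_j^{O(1)}$ on the support. Use the notation of Lemma 2, and put $\Lambda=\Lambda_j$. We claim that, after shrinking,
$$|s_l|\le\Lambda^{O(1)}\qquad(l\in\Omega).\tag{13}$$

By (12), units below layer $j$ are at most $\Lambda$ on the support. The functions $g_l'$ and $R_S\prod_{l\in S}g_l'$ are fixed polynomials in those units. By Lemma 2, they converge on $D$ to nonzero functions. Lemma 3(a), with parameter $O(\log\Lambda)$, therefore lets us assume that
$$|\gamma|,\quad |g_l'|,\quad |g_l'|^{-1},\quad |R_S|^{-1}\ \le\ \Lambda^\kappa\tag{14}$$
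on the support, for a constant $\kappa\ge1$. Local existence for the polynomial system (7) shows, after increasing $\kappa$, that $g_l$ is holomorphic and $|g_l''|\le\Lambda^\kappa$ within distance $\Lambda^{-\kappa}$ of the support.

Put $H=\Lambda^{10\kappa}$ and $p=MN$. Call a point $z$ of the support *bad* if $|s_l(z)|>H^{3p+4}$ for some $l\in\Omega$. At a bad point, choose
$$\delta\in\{H^{-3},H^{-6},\dots,H^{-3(p+1)}\}$$
so that no $|s_l(z)|$ with $l\in\Omega$ lies in $(1/(H\delta),H/\delta)$. This is possible because the $p+1$ intervals are disjoint. The set $S=\{l\in\Omega:|s_l(z)|\ge H/\delta\}$ is nonempty.

On the circle $|\zeta-z|=\delta$, the addition formula gives
$$s_l(\zeta)=\frac{s_l(z)+t_l}{1+s_l(z)t_l},\qquad t_l=\tanh\big(g_l(\zeta)-g_l(z)\big)=g_l'(z)(\zeta-z)\big(1+O(\Lambda^{2\kappa}\delta)\big).$$
For $l\in S$, it follows that
$$s_l(\zeta)=\frac1{g_l'(z)(\zeta-z)}+O\left(\frac{\Lambda^{2\kappa}}{H\delta}\right).$$
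For $l\in\Omega\setminus S$, it gives $s_l(\zeta)=O(1/(H\delta))$. Hence
$$\gamma(\zeta)=\frac{R_S(z)}{\zeta-z}+O\left(\frac{\Lambda^{2\kappa}}{H\delta}\right),\qquad |\gamma(\zeta)|\ge\frac{\Lambda^{-\kappa}}{2\delta}>\Lambda^\kappa.$$
By (14), the whole circle misses the support.

Set $\psi$ to zero on every component of $\{\psi>0\}$ containing a bad point. This preserves the Lipschitz property and does not increase the energy. Bad points lie outside $4D$, and each deleted component lies within distance $H^{-3}$ of one. Thus $\psi$ is unchanged on $D$, and (13) follows.

*Step 4: descent.* Choose $l\in\Omega$. By (13), Lemma 3(a) applies to $1+s_l$ and $1-s_l$ with parameter $O(\log\Lambda_j)=O(\Lambda_{j-1})$. Since
$$2g_l'=\frac{(1+s_l)'}{1+s_l}-\frac{(1-s_l)'}{1-s_l},$$
we obtain $\int\psi^2|g_l'|^2=O(\Lambda_{j-1}^2)$. Lemma 3(c) gives $|g_l|\le\Lambda_{j-1}^{O(1)}$ on a smaller support. This is the hypothesis of Step 3 one layer lower.

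We eventually reach a first-layer preactivation, which is a nonconstant affine function of $z$. The final cutoff is therefore supported in $|z|\le\Lambda_0^{O(1)}=e^{O(\tau)}$.

By the area condition in (9), the set $\{\psi=1,\ |z|\ge c\}$ meets a set of rays from the origin of angular measure at least $c$. On each such ray, $\psi$ falls from one to zero by radius $e^{O(\tau)}$. Cauchy–Schwarz gives $\int|\partial_r\psi|^2r\,dr\ge c/\tau$ along the ray. The total energy is thus at least $c/\tau$, contradicting (9) and $T/\tau\to\infty$. □

**Theorem 2.** *Let $f$ be generic, $h\ge2$, and $m$ fixed. Let $G(z,y_1,\dots,y_M)$ be a polynomial of degree at most $K$ in $z$ and at most $m$ in each $y_t$, whose largest coefficient has modulus one. For all large $K$, uniformly in $G$ and the other inputs,*
$$\int_{-1}^1|G(z,f_1(z),\dots,f_M(z))|^2dz\ge\exp(-CK\log^{(h)}K).\tag{15}$$

**Proof.** Express the $f_t$ through the last-layer functions $E_l=e^{2g_l}$, and multiply by $\prod_l(1+E_l)^m$. Each $f_t$ is a nonconstant rational expression in its own group of variables. The substitution is therefore a fixed injective linear map on the coefficients of each power of $z$. We obtain
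$$F:=G(z,f_1,\dots,f_M)\prod_l(1+E_l)^m=\sum_\beta\lambda_\beta Q_\beta(z)e^{2\beta\cdot g}.$$
Here $\beta$ ranges over $\{0,\dots,m\}^{MN}$, each $Q_\beta$ has degree at most $K$ and largest coefficient of modulus one, and $\max|\lambda_\beta|\ge c$.

For a set $S$ of indices, let $\mathcal W_S$ be the Wronskian of the functions $Q_\beta e^{2\beta\cdot g}$, $\beta\in S$. Then
$$\mathcal W_S=A_S\exp\Big(2\sum_{\beta\in S}\beta\cdot g\Big),\qquad A_S\in\mathcal P.$$
We claim that $\|A_S\|_D\ge e^{-O(K\tau)}$. This is trivial for the empty set and follows from Cauchy's estimate for singletons.

For distinct $\beta,\tilde\beta\notin S$, Jacobi's Wronskian identity reads
$$A_S\,A_{S\cup\{\beta,\tilde\beta\}}=\pm(A'B-AB'+\gamma'AB),$$
where $A=A_{S\cup\{\beta\}}$, $B=A_{S\cup\{\tilde\beta\}}$ and $\gamma=2(\beta-\tilde\beta)\cdot g$. Lemma 4 and the bound $\|A_S\|_D\le e^{O(K)}$ prove the claim by induction.

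Replacing the function indexed by $\beta$ with $F$ multiplies the full Wronskian by $\lambda_\beta$. Choose the largest $|\lambda_\beta|$ and bound derivatives by Cauchy's estimate. This gives $\|F\|_{2D}\ge e^{-O(K\tau)}$.

The two-constants theorem (Ransford, 1995) provides an absolute $\omega\in(0,1)$ such that
$$\|F\|_{2D}\le\|F\|_{D\cap\mathbb R}^{\omega}\,\|F\|_{4D}^{1-\omega}.$$
Since $\|F\|_{4D}\le e^{O(K)}$, we have $|F|\ge e^{-O(K\tau)}$ at a real point of $D$. Also $\|F'\|_{2D}\le e^{O(K)}$, so a bound of the same form holds on an interval of length $e^{-O(K\tau)}$. The factor $\prod_l(1+E_l)^m$ is bounded there, and (15) follows. □

## 5. System identification

Call the output sensor *polynomial* if, given the input, the $\hat d_k$ are independent with densities $p(\cdot\mid f(\mathbf x_k))$ relative to a fixed measure, where $y\mapsto p(t\mid y)$ is a polynomial of bounded degree. The kernel is defined on an interval $[-Y,Y]$ containing the range of $f$ in its interior. Examples follow the theorem.

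A *regular input* is a Markov process of finite order on $[-1,1]$ whose conditional densities, including the initial ones, lie between two positive constants. Such an input can be strongly colored.

**Theorem 3.** *Fix a generic network $f$ with $h\ge2$, a regular input, a polynomial sensor and Gaussian input noise as in A2. There is a constant $C$ such that, for $\theta_n=n^{-Cr_h(n)}$, the laws of the data in the following two experiments have total variation distance tending to zero:*

1. *The filter is $f+\theta_n$, driven by the given input.*
2. *The filter is $f$, driven by a suitable input depending on $n$. The conditional densities of this input are uniformly within a factor $1+o(1)$ of the given ones.*

**Proof.** Let $m$ be the degree of the sensor, and put $K=\lceil3\log n/\log\log n\rceil$. Write $x=(x_{2-M},\dots,x_{n+M-1})$. Let $\rho_0(x)$ be its density under the given input, and let $\mathbf f(x)$ be the vector of clean outputs. Let $\mathcal A$ be the space of polynomials of degree at most $K$ in each input and at most $m$ in each output. We construct a probability density $\rho_n$ such that
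$$\int G(x,\mathbf f(x))\rho_n\,dx=\int G\Big(x,\mathbf f(x)+\theta\sum_{k=1}^n\mathbf e_k\Big)\rho_0\,dx\qquad(G\in\mathcal A),\tag{16}$$
where $\theta=\theta_n$ and $\mathbf e_k$ is the $k$th coordinate vector.

*Moving one output.* Let $x^t$ denote $x$ with $x_k$ replaced by $t$. Fix the other inputs. The monomials $t^a f_1(t)^{b_1}\cdots f_M(t)^{b_M}$, with $a\le K$ and $b_i\le m$, are uniformly bounded, and there are $O(K)$ of them. By Theorem 2, the inverse of their Gram matrix has norm $e^{O(K\tau)}$. Adding $\theta$ to $f_1$ changes each monomial by $O(\theta)$.

Inverting the Gram matrix gives a kernel $B_k$, continuous in all variables, such that
$$G(x^s,\mathbf f(x^s)+\theta\mathbf e_k)-G(x^s,\mathbf f(x^s))=\int_{-1}^1G(x^t,\mathbf f(x^t))B_k(s,t)\,dt\tag{17}$$
for every $G\in\mathcal A$. Moreover, $|B_k|\le\theta e^{O(K\tau)}$. Besides $s,t$, the kernel depends only on the $x_j$ with $0<|j-k|<M$. Taking $G=1$ gives $\int B_k(s,t)\,dt=0$.

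Since $K\tau\asymp r_h(n)\log n$, we can choose the constant in $\theta_n$ so that $\sup|B_k|\to0$ uniformly in $k$.

*Moving all outputs.* For $1\le k\le n$, define
$$\rho_k(x)=\rho_{k-1}(x)+\int_{-1}^1\rho_{k-1}(x^s)B_k(s,x_k)\,ds.\tag{18}$$
Eq. (17) gives
$$\int G(x,\mathbf f)\rho_k\,dx=\int G(x,\mathbf f+\theta\mathbf e_k)\rho_{k-1}\,dx.$$
The space $\mathcal A$ is invariant under shifts of the outputs, so iteration proves (16). In particular, $\rho_n$ has mass one.

For positivity, let $q$ be the larger of $M$ and the Markov order. We show inductively that $\rho_k=\rho_{k-1}(1+b_k)$, where $|b_k|\le1/2$ and $b_k$ depends only on inputs up to time $k+q$. Eq. (18) gives
$$b_k(x)=\int_{-1}^1\frac{\rho_{k-1}(x^s)}{\rho_{k-1}(x)}B_k(s,x_k)\,ds.$$
At most $q$ of the earlier factors $1+b_j$ involve $x_k$. By regularity, the density ratio is therefore at most $C3^q$. It involves no input after time $k+q$. Thus $|b_k|\le2C3^q\sup|B_k|=o(1)$, which closes the induction for large $n$.

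Step $j$ preserves the joint marginal of all coordinates other than $x_j$. Hence the inputs up to time $k$ have the same law under $\rho_n$ as under $\rho_k$. In the conditional density of $x_k$ given its past, the factors $1+b_j$ with $j<k-q$ cancel. At most $q+1$ factors remain, each equal to $1+o(1)$. The law of the inputs before time $1$ is unchanged. Continue the process after time $n$ with the original transitions. This gives the input required in experiment 2.

*Adding the input noise.* Let $\varphi_\sigma$ be the $N(0,\sigma^2)$ density. Truncate the Taylor expansion of $\varphi_\sigma(\hat x-x)$ in $x$ at degree $K$. By Hermite orthogonality, the error in $L^1(d\hat x)$, uniformly for $|x|\le1$, is at most
$$\epsilon_K=\Big(\sum_{j>K}\frac{\sigma^{-2j}}{j!}\Big)^{1/2}=n^{-3/2+o(1)}.$$
Make this replacement for every observed input. The density of the data in either experiment changes in $L^1$ by at most
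$$(1+\epsilon_K)^{n+M}-1=o(1).$$
For fixed data, the product of the truncated Gaussian kernels and the sensor kernels belongs to $\mathcal A$. By (16), the two truncated densities are equal. □

*Binary outputs.* Let $\hat d_k=\pm Y$ with probabilities $(1\pm f(\mathbf x_k)/Y)/2$. This sensor is unbiased and has degree one. Theorem 3 therefore applies when an affine function of the network output is a class probability.

*Nearly Gaussian outputs.* Fix an integer $m_0\ge2$ and $\eta>0$. There is a polynomial sensor whose noise, for every clean output $y\in[-Y,Y]$, has exactly the first $m_0$ moments of $N(0,\sigma_u^2)$ and is within $\eta$ of that law in total variation.

To construct it, approximate $\varphi_{\sigma_u}(t-y)$ on $[-R,R]\times[-Y,Y]$ by a polynomial with small relative error. Set the approximation to zero for $|t|>R$, and call the result $\tilde p(t\mid y)$. The moment defects
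$$\delta_j(y)=\int t^j\big(\varphi_{\sigma_u}(t-y)-\tilde p(t\mid y)\big)dt,\qquad0\le j\le m_0,$$
are polynomials in $y$. They become uniformly small as $R$ grows and the relative error decreases. Choose bounded functions $q_j$ supported on $[-1,1]$ such that, for $0\le i,j\le m_0$, the integral $\int t^iq_j\,dt$ is one if $i=j$ and zero otherwise. Then
$$p(t\mid y)=\tilde p(t\mid y)+\sum_{j=0}^{m_0}\delta_j(y)q_j(t)$$
has mass one and the required moments. For small defects it is nonnegative, because the Gaussian kernel is bounded below on $[-1,1]\times[-Y,Y]$. It can also be made arbitrarily close to that kernel in total variation. The sensor does not depend on $n$ and may be known to the estimator.

**Theorem 4.** *Under A1 and A2, $\mathcal R_n(1)\asymp1/n$. For every fixed $h\ge2$, there are constants $c,C>0$ such that, for all large $n$,*
$$n^{-C\log^{(h+1)}n/\log\log n}\ \le\ \mathcal R_n(h)\ \le\ n^{-c\log^{(h+1)}n/\log\log n}.\tag{19}$$
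*The same conclusions hold if any fixed number of conditional moments of the output noise are required to equal those of $N(0,\sigma_u^2)$.*

**Proof.** Theorem 1 gives the upper bounds. For $h=1$, the class contains the constant filters, and estimating a Gaussian mean in an interval has minimax risk at least $c/n$.

For $h\ge2$, choose a generic $f$ with parameters in $(-W,W)$. Apply Theorem 3 with independent uniform inputs and a nearly Gaussian sensor. Since $p_0<1/2$, both experiments satisfy A1 and A2 for large $n$, and both filters belong to $\mathcal N_h$.

Any estimator gives a test between the experiments by selecting the nearer of $f$ and $f+\theta_n$. The two error probabilities of this test sum to at least $1-o(1)$. A testing error implies an estimation error of at least $2^{M/2}\theta_n/2$. The larger of the two risks is therefore at least $c\theta_n^2$. □

*Consequences for adaptive algorithms.* Inverting (19) gives the sample sizes stated in Section 1. For $h\ge2$, no adaptation rule achieves squared error $O(n^{-a})$, for any $a>0$, uniformly under A1 and A2. The choice of step sizes, the number of lags and the available memory make no difference to this conclusion. By Theorem 3, the obstruction is already present in arbitrarily small neighborhoods of almost every network and of every regular input. Since $r_{h+1}(n)/r_h(n)\to0$, different depths have different rates, whatever their fixed widths.

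## 6. Conclusions

Under A1 and A2, depth determines how much data is needed to undo input noise in a tanh filter of fixed size. A single criterion attains the parametric rate with one hidden layer. At every greater depth it attains the optimal order of the exponent, and that exponent tends to zero. In this model, no nonlinear extension of error whitening can retain a uniform polynomial rate beyond one hidden layer.

The results have three limits. The upper bound uses the input noise variance, which linear EWC does not need; the lower bound holds whether or not it is known. The perturbed input in Theorem 3 need not be stationary, although (18) makes it independent and identically distributed when $M=1$ and the given input is so. Finally, the lower bound permits any finite number of Gaussian output noise moments, but not full independence of that noise from the signal. The optimal rate under full independence is not determined here.
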